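\documentclass[10pt,oneside]{article}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\eps}{\varepsilon}

\title{Statistical Arbitrage When Co-Integration Is Rare and Transient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how much a market-neutral trader can earn when stocks are co-integrated with the factors only during hidden episodes. The episodes of stock $i$ occupy a small fraction $\eps$ of the time, end at rate $\eta_i$, and have mean-reversion speed $\delta_i>2\eta_i$. Trading is frictionless, the episodes are the only source of market-neutral excess return, and every stock can be held in a market-neutral portfolio. A trader who sees the spreads earns a growth rate of order $\eps$. For a trader who sees only returns, and who has logarithmic or negative-power utility, the optimal rate has order
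\[
\eps^{p}\left(\ln\tfrac1\eps\right)^{-(p-1)/2}\ \text{ if }p<2,\qquad
\eps^{2}\left(\ln\tfrac1\eps\right)^{1/2}\ \text{ if }p=2,\qquad
\eps^{2}\ \text{ if }p>2 .
\]
Here $1/p=\max_i\{R_i^2+(1-R_i^2)(1-2\eta_i/\delta_i)^2\}$, and $R_i^2$ is the share of the $i^{\mathrm{th}}$ residual variance that is explained by the other residuals. The upper bound holds for every non-singular residual covariance. The lower bound holds, in particular, if the residuals are uncorrelated or a single stock attains the maximum. In these cases, for $p<2$ and logarithmic utility, we also find to leading order the shortest sliding window that achieves the exponent $p$. For large markets with identical uncorrelated residuals, we give a necessary and sufficient condition for asymptotic arbitrage.

\medskip
\noindent\textbf{AMS Subject Codes:} 91G10, 93E11, 62M05, 60F10.
\end{abstract}

\section{Introduction}

A statistical arbitrageur regresses stock returns onto factors, looks for stocks whose cumulative residuals revert to a mean, and trades them in a portfolio that has no factor exposure. \citet{LP} solve the resulting stochastic control problem for the model of \citet{AL} and compute its long-term growth rate. Their theory assumes that the traded stocks are co-integrated permanently and that the spreads are observed. Their backtests describe a different market. Of 375 stocks, roughly ten to eighty pass a unit-root test in a given training window, and the selected names change over time. Performance depends strongly on the window lengths, and they identify the choice of these lengths as a main obstacle to implementation.

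This raises a basic question. If co-integration is rare, comes and goes, and has to be recognised from returns before it ends, then how much of its value can be collected, and how much history is needed to collect it? We answer this question in the limit of rare co-integration. Each residual is a random walk, except during hidden episodes in which it is a stationary Ornstein-Uhlenbeck (OU) process around an unknown level. The episodes of stock $i$ occupy a fraction $\eps$ of the time, have speed $\delta_i$, and have exponential lifetimes with mean $1/\eta_i>2/\delta_i$. There are no trading costs and no other market-neutral excess returns, and every stock can be held in a market-neutral portfolio.

The answer is governed by the number $p>1$ given by
\begin{equation}\label{eq:introp}
\frac1p=\max_{i}\left\{R_i^2+\left(1-R_i^2\right)\left(1-\frac{2\eta_i}{\delta_i}\right)^2\right\},
\end{equation}
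where $R_i^2$ is the coefficient of determination of the $i^{\mathrm{th}}$ residual noise on the others. Theorem \ref{thm:main} gives the optimal market-neutral growth rate up to constant factors, for logarithmic utility and for every negative power. The rate is $\eps^{\min(p,2)}$ times an explicit power of $\ln(1/\eps)$. The upper bound applies to every strategy, even one that knows all of the parameters and the entire past. The lower bound is attained by one strategy that knows none of $\eps$, $\delta_i$, $\eta_i$. It needs a non-degeneracy condition only when $p\le2$, the residuals are correlated, and several stocks tie in \eqref{eq:introp}.

With observed spreads the growth rate has order $\eps$, so the share of it that can be collected tends to zero. There is also a phase transition. For identical uncorrelated residuals it occurs when the mean lifetime of an episode is $4+2\sqrt2\approx6.83$ mean-reversion times. Below this value, no method of testing for co-integration improves on a plain short-term reversal rule by more than a constant factor. Above it, recognising individual episodes gains a power of $1/\eps$.

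Two further results follow from the same analysis. Theorem \ref{thm:window} concerns logarithmic utility and $p<2$. Under the same non-degeneracy condition, a sliding window of length $x\ln(1/\eps)$ achieves the exponent $p$ if and only if $x$ is at least an explicit constant. For identical uncorrelated residuals the critical length is
\[
\frac{4\ln(1/\eps)}{\delta-2\eta}.
\]
Theorem \ref{thm:large} concerns $d\to\infty$ such residuals. If $\eps=d^{-\varrho}$, then market-neutral asymptotic arbitrage exists for $\varrho$ below $\max\{1/2,(1-2\eta/\delta)^2\}$, and it does not exist above this value. A market may therefore contain, at every moment, a number of co-integrated stocks that grows as a power of $d$, and still offer asymptotically no growth to anyone who observes only returns.

\subsection{Overview of Earlier Work}

Optimal trading of observed OU spreads is studied by \citet{MPW}, \citet{TY} and \citet{LP}. The empirical role of the estimation window is examined by \citet{YP}. Co-integration that switches on and off is an established modelling idea, see \citet{PSS} and \citet{BB}. The model of the latter is the closest to ours. They give an exact inference algorithm, and they point out that a new level in each episode would be desirable. \citet{ACE} solve a pairs trading problem in which a hidden Markov chain modulates the drift of the spread. We are not aware of an earlier result on the size of the optimal growth rate when the episodes are rare.

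\citet{DNX} show that learning limits arbitrage when alphas are weak and rare. \citet{Bon} computes the value that remains after a decaying Gaussian drift has been certified at prescribed error levels. \citet{PN} optimise a sliding window for the classification of hidden regimes. The two branches of the threshold in Theorem \ref{thm:large} are analogous to those of sparse signal detection, see \citet{DJ}.

Without the neutrality constraint, the logarithmic growth rate from trading the residuals is the relative entropy rate of a hidden Markov process. Entropy rates when all transitions are rare are studied by \citet{PQ}. Here only the onsets are rare, and the non-integer power arises in the same way as the tail index of \citet{Kes}. \citet{DH} predicted singularities of this kind for Lyapunov exponents of independent $2\times2$ random matrices. Rigorous results in that setting include \citet{GGG} and \citet{Hav}, and \citet{CGG} treat a diffusion limit. Those results do not apply here. The unknown level makes the filter infinite dimensional, and it also causes the fractional powers of $\ln(1/\eps)$. Our proofs borrow the change-point statistic of \citet{Shi}, the comparison of Hellinger distance with integrated squared drift in \citet{JS}, and the mixing of strategies in \citet{Cov}.

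\subsection{Structure of This Article}

Section \ref{sec:model} defines the model. Section \ref{sec:lr} analyses the likelihood ratio of one episode. Section \ref{sec:filter} bounds the filtered drift from both sides in terms of that ratio, and Section \ref{sec:growth} proves the main theorem. Section \ref{sec:apps} treats sliding windows and large markets, and evaluates the formulae numerically. Section \ref{sec:concl} concludes.

\section{Model Construction and Optimisation}

\subsection{Model with Transient Co-Integration}\label{sec:model}

There are $d$ stocks $S^i$, $m$ untraded factors $F^j$ that are positive continuous semimartingales, and an interest rate $r$. The returns are
\begin{equation}\label{eq:model}
\frac{dS^i_t}{S^i_t}=\alpha^i\,dt+\sum_{j=1}^m\beta^{ij}\frac{dF^j_t}{F^j_t}+\sigma_i\,dX^i_t,
\qquad dX^i_t=b^i_t\,dt+d\xi^i_t,\qquad b^i_t=-\delta_i\chi^i_tZ^i_t .
\end{equation}
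Here $\sigma_i>0$, and $\xi$ is a two-sided Brownian motion whose covariance $\Sigma$ is positive definite with unit diagonal. The regime $\chi^i$ is a stationary Markov chain on $\{0,1\}$. It jumps from $1$ to $0$ at rate $\eta_i>0$ and from $0$ to $1$ at rate $a_i=\eps\eta_i/(1-\eps)$, so that $\PP(\chi^i_t=1)=\eps$.

An \emph{episode} is a maximal interval on which $\chi^i=1$. At its start the spread $Z^i$ is drawn from $N(0,1/(2\delta_i))$, and until its end
\[
dZ^i_t=-\delta_iZ^i_t\,dt+d\xi^i_t .
\]
The noise $\xi$, the chains, the initial draws and the factors are mutually independent. During an episode $dX^i=dZ^i$ and $Z^i$ is a stationary OU process, as in \citet{LP}. Prices never jump, and each episode has its own unobserved level $X^i-Z^i$.

A vector of portfolio weights $\pi$ is \emph{market neutral} if $\pi^\top\beta=0$. We make three standing assumptions.
\begin{itemize}
\item[(A1)] $\delta_i>2\eta_i$ for every $i$.
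\item[(A2)] $\alpha-r\mathbf 1$ lies in the column space of $\beta$.
\item[(A3)] Every stock has a non-zero weight in some market-neutral portfolio.
\end{itemize}
Let $\sigma=\mathrm{diag}(\sigma_i)$ and $h=\Sigma^{1/2}\sigma\pi$. By (A2), the discounted wealth of a market-neutral strategy satisfies
\[
\frac{dW_t}{W_t}=h_t^\top\Sigma^{-1/2}dX_t,\qquad W_0=1 .
\]
Let $\Pi$ be the orthogonal projection onto $\{\Sigma^{1/2}\sigma\pi:\pi^\top\beta=0\}$, and let $v_i=\Pi\Sigma^{-1/2}e_i$. Assumption (A3) says that every $v_i$ is non-zero.

The trader observes the filtration $\mathcal F_t$ generated by the stock and factor returns on $(-\infty,t]$. A strategy is admissible if it is market neutral, progressively measurable, and almost surely locally square integrable. The optimal excess growth rates are
\[
\Lambda_\gamma=\sup_\pi\liminf_{T\to\infty}\frac{1}{\gamma T}\ln\E\left[W_T^\gamma\right]\quad(\gamma<0),
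\qquad
\Lambda_0=\sup_\pi\liminf_{T\to\infty}\frac1T\E\left[\ln W_T\right].
\]
Define the filtered drift and its market-neutral part by
\[
\hat b_t=\E[b_t\mid\mathcal F_t],\qquad \theta_t=\sum_{i=1}^d\hat b^i_t\,v_i .
\]
We write $\hat b^{(\ell)}_t,\theta^{(\ell)}_t$ when the conditioning is on the returns over $[t-\ell,t]$, and $\hat b^\circ_t,\theta^\circ_t$ when it is on the returns over $[0,t]$. Since the factors are independent of $(X,b)$, each of these filters is a function of the increments of $X$. The following fact is standard.

\begin{proposition}\label{prop:kelly}
Let $W^*$ be the wealth of the strategy $h=\theta$. Then $\E[W_T/W_T^*]\le1$ for every admissible strategy, and $\Lambda_\gamma\le\Lambda_0=\frac12\E|\theta_0|^2$ for $\gamma<0$.
\end{proposition}

\begin{proof}
The innovation $d\hat B=\Sigma^{-1/2}(dX-\hat b\,dt)$ is a standard Brownian motion in the filtration $\mathcal F_t$, and $dW/W=h^\top(\theta\,dt+d\hat B)$. By It\^o's formula $W/W^*$ is a positive local martingale, and $\ln W_T^*=\frac12\int_0^T|\theta|^2dt+\int_0^T\theta^\top d\hat B$. Jensen's inequality and stationarity give the rest.
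\end{proof}

A trader who observes $b$ earns, by the same argument, $\frac12\E|\sum_ib^i_0v_i|^2=\frac\eps4\sum_i\delta_i|v_i|^2+O(\eps^2)$.

Except in Section \ref{sec:large}, all parameters other than $\eps$ are fixed. We take $\eps$ sufficiently small and write
\[
y=\ln(1/\eps).
\]
The positive constants $c$ and $C$ do not depend on $\eps$, and $A\asymp B$ means $cB\le A\le CB$.

\begin{definition}[Exponents]\label{def:p}
Let $R_i^2=1-1/(\Sigma^{-1})_{ii}$, and define
\[
\frac1{p_i}=R_i^2+(1-R_i^2)\Big(1-\frac{2\eta_i}{\delta_i}\Big)^2,\qquad
w_i=\frac{4p_i(1-R_i^2)(\delta_i-2\eta_i)}{\delta_i^2}.
\]
For $p>1$ define
\[
\psi_p(\eps)=\begin{cases}\eps^p\,y^{-(p-1)/2},&p<2,\\ \eps^2\,y^{1/2},&p=2,\\ \eps^2,&p>2.\end{cases}
\]
\end{definition}

\begin{definition}[Separation]
A set $\mathcal I$ of stocks is separated if $\Sigma$ is the identity matrix, or if the vectors $v_i$, $i\in\mathcal I$, are linearly independent. By (A3), a set consisting of one stock is always separated.
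\end{definition}

\subsection{Likelihood Ratio of an Episode}\label{sec:lr}

In this subsection and the next we fix a stock $i$, and we omit its index from $\delta$, $\eta$, $a$, $R$, $p$ and $w$. Let $\Q$ be the law under which $X$ is a driftless Brownian motion with covariance $\Sigma$. Put $N=(\Sigma^{-1}X)^i$ and $\rho=1/(1-R^2)$. Then $d\langle N\rangle=\rho\,dt$ and $d\langle N,X^j\rangle=\mathbf 1_{\{j=i\}}dt$.

For an interval $[t_0,t_1]$ and $z\in\mathbb R$, write $Z_t=z+X^i_t-X^i_{t_0}$ and
\[
L(z)=\exp\Big(-\delta\int_{t_0}^{t_1}Z\,dN-\frac{\rho\delta^2}{2}\int_{t_0}^{t_1}Z^2dt\Big).
\]
This is the density, with respect to $\Q$, of the increments of $X$ when stock $i$ alone is in an episode and its spread at time $t_0$ is $z$. The stochastic exponentials in this subsection have integrands of linear growth, so they are martingales \citep[Corollary 3.5.16]{KS}. Let $\varphi$ be the density of $N(0,1/(2\delta))$. For $0\le\nu<\delta$ define
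\[
U^\nu_{t_0,t_1}=e^{-\eta(t_1-t_0)}\int_{\mathbb R}\varphi(z)L(z)\,e^{\nu Z_{t_1}^2}\,dz,
\qquad U^\nu_\tau=U^\nu_{-\tau,0},\qquad U=U^0 .
\]
Thus $U$ is the likelihood ratio of an episode multiplied by its survival probability. The weight with $\nu>0$ will control the size of the drift.

At each time in an episode the spread has density $\varphi$ and is independent of the later noise. Hence, for $[t_0',t_1']\subset[t_0,t_1]$,
\begin{equation}\label{eq:consistent}
\EQ\big[e^{\eta(t_1-t_0)}U_{t_0,t_1}\,\big|\,\text{increments of $X$ on }[t_0',t_1']\big]=e^{\eta(t_1'-t_0')}U_{t_0',t_1'} .
\end{equation}
The same identity holds for $U^\nu$ if $t_1'=t_1$.

For $1\le s<\bar s:=1/R^2\in(1,\infty]$ let
\begin{equation}\label{eq:lambda}
\kappa(s)=\delta\sqrt{\rho s-(\rho-1)s^2},\qquad \lambda(s)=\frac{(\delta-2\eta)s-\kappa(s)}{2}.
\end{equation}
Then $\lambda(1)=-\eta$ and $\lambda''=\delta^4\rho^2/(8\kappa^3)>0$. Using (A1), direct calculation gives
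\[
1<p<\bar s,\qquad\lambda(p)=0,\qquad\lambda'(p)=1/w .
\]

\begin{lemma}\label{lem:moments}
Let $\mathcal S\subset(1,\bar s)$ be a compact interval and let $\nu\ge0$ be sufficiently small. The following hold uniformly in $s\in\mathcal S$.

(a) $\EQ[(U^\nu_\tau)^s]\asymp(1+\tau)^{-(s-1)/2}e^{\lambda(s)\tau}$ for $\tau\ge0$.

(b) Let $\Q_s$ be the probability measure proportional to $(U^\nu_\tau)^s\,\Q$. Under $\Q_s$, as $\tau\to\infty$, the variable $\ln U^\nu_\tau$ has mean $\lambda'(s)\tau+O(\sqrt\tau)$ and variance of order $\tau$, and its standardised density converges uniformly to the standard normal density.
\end{lemma}

\begin{proof}
(a) We work on the interval $[0,\tau]$. As a function of $z$, the integrand $\varphi(z)L(z)e^{\nu Z_\tau^2}$ is a multiple of a Gaussian density with the deterministic precision $P=2\delta-2\nu+\rho\delta^2\tau$. Therefore
\begin{equation}\label{eq:gausspower}
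(U_\tau^\nu)^s=e^{-\eta s\tau}\sqrt s\,\Big(\frac{2\pi}{P}\Big)^{(s-1)/2}\int\varphi(z)^sL(z)^se^{s\nu Z_\tau^2}\,dz .
\end{equation}
Let $k=s\delta-\kappa(s)\ge0$, and let $\mathcal E$ be the stochastic exponential of $-s\delta\int Z\,dN+k\int Z\,dX^i$. The quadratic variation of this integral has rate $(s^2\delta^2\rho-2s\delta k+k^2)Z^2=s\rho\delta^2Z^2$. Since $2\int_0^\tau Z\,dX^i=Z_\tau^2-z^2-\tau$, we get
\[
L(z)^s=\mathcal E_\tau\exp\Big(\frac k2\big(\tau+z^2-Z_\tau^2\big)\Big).
\]
Under $\mathcal E_\tau\Q$ the process $Z$ is OU with speed $\kappa=\kappa(s)$. So $Z_\tau=e^{-\kappa\tau}z+G$, where $G$ is centred Gaussian with variance at most $1/(2\kappa)$. The expectation of the integral in \eqref{eq:gausspower} is thus
\[
\Big(\frac\delta\pi\Big)^{s/2}e^{k\tau/2}\int e^{-(s\delta+\kappa)z^2/2}\;\E\exp\Big(\big(s\nu-\tfrac k2\big)(e^{-\kappa\tau}z+G)^2\Big)\,dz .
\]
For small $\nu$ the last integral is bounded above, because $(e^{-\kappa\tau}z+G)^2\le2z^2+2G^2$. It is bounded below by Jensen's inequality on $|z|\le1$. As $k/2-\eta s=\lambda(s)$, part (a) follows.

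(b) Choose $\Delta>0$ so that (a) holds on the closed $\Delta$-neighbourhood of $\mathcal S$. The logarithm of the integrand is $A+Bz-Pz^2/2$, where $B$ is in the first Wiener chaos of $\Q$, and $A$ is a constant plus an element of the second chaos. Hence $\ln U^\nu_\tau=\mathrm{const}+A+B^2/(2P)$. By the spectral representation of the second chaos \citep[Chapter 6]{Jan},
\[
\ln U^\nu_\tau=\mathrm{const}+\frac12\sum_n\omega_n(g_n^2-1),
\]
where the $g_n$ are independent standard normal variables. Under $\Q_s$ the centred variable has a law of the same form, with coefficients $\omega_n(s)=\omega_n/(1-s\omega_n)$. The moments of orders $s\pm\Delta$ are finite, so $1-(s\pm\Delta)\omega_n>0$. This gives $|\omega_n(s)|\le1/\Delta$.

Let $\Phi(s)=\ln\EQ[(U^\nu_\tau)^s]$. The mean and variance under $\Q_s$ are $\Phi'(s)$ and $\Phi''(s)=\frac12\sum_n\omega_n(s)^2$. For $|s'-s|\le\Delta/2$ we have $\omega_n(s')=\omega_n(s)/(1-(s'-s)\omega_n(s))$, and so $\Phi''(s')\asymp\Phi''(s)$. Thus $\Phi''(s)$ is comparable to the second difference of $\Phi$ with step $\Delta/2$. By (a) and the strict convexity of $\lambda$, this difference has order $\tau$. A difference quotient with step $\tau^{-1/2}$ then gives $\Phi'(s)=\lambda'(s)\tau+O(\sqrt\tau)$.

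The standardised variable has the law of $\sum_nc_n(g_n^2-1)/\sqrt2$, with $\sum_nc_n^2=1$ and $c_*:=\max_n|c_n|=O(\tau^{-1/2})$. Its characteristic function therefore converges to $e^{-t^2/2}$. Once $c_*\le1/2$, the modulus of this function is
\[
\prod_n(1+2t^2c_n^2)^{-1/4}\le(1+2t^2c_*^2)^{-1/(4c_*^2)}\le(1+t^2/2)^{-1}.
\]
Fourier inversion and dominated convergence complete the proof.
\end{proof}

The value of the evidence for an episode will be measured by
\[
f(u)=\frac{u^2}{1+u},\qquad u\ge0 .
\]
This function is increasing and convex, and $f(cu)\asymp f(u)$ for fixed $c>0$. Its derivative is increasing and concave, with $f'(u)\le2u/(1+u)$. We write $J^\nu(\tau)=\EQ f(\eps U^\nu_\tau)$.

\begin{lemma}\label{lem:J}
(a) For sufficiently small $\nu\ge0$, we have $\int_0^\infty J^\nu(\tau)\,d\tau\le C\psi_p(\eps)$.

(b) If $p\le2$, then $\sum_{1\le n\le2wy}\EQ\big[f(\eps U_n);\,U_n\ge y^2\big]\ge c\,\psi_p(\eps)$.
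\end{lemma}

\begin{proof}
For $1<s\le2$ with $s<\bar s$,
\begin{equation}\label{eq:tilt}
J^\nu(\tau)=\eps^s\,\EQ\big[(U^\nu_\tau)^s\big]\;\E_{\Q_s}\big[k_s(\ln\eps U^\nu_\tau)\big],
\qquad k_s(u)=\frac{e^{(2-s)u}}{1+e^u}\le1 .
\end{equation}
If $p>2$, then $\lambda(2)<0$, and the choice $s=2$ proves (a).

Now let $p\le2$, and put $\tau_*=wy$ and $\Delta=y^{-1/2}$. Take $s=p+\Delta$ if $\tau\le\tau_*$, and $s=p-\Delta$ if $\tau>\tau_*$. Taylor's formula gives
\[
\eps^se^{\lambda(s)\tau}=\eps^p\exp\big(-\Delta|\tau-\tau_*|/w+O(\Delta^2\tau)\big).
\]
Moreover $\Delta^2\tau\le w+\Delta^2|\tau-\tau_*|$ and $(1+\tau)^{\Delta/2}\le C\exp(\Delta|\tau-\tau_*|/\tau_*)$. Lemma \ref{lem:moments}(a) therefore yields
\begin{equation}\label{eq:chernoff}
\eps^s\,\EQ\big[(U^\nu_\tau)^s\big]\le C\eps^p(1+\tau)^{-(p-1)/2}\exp\Big(-\frac{|\tau-\tau_*|}{2w\sqrt y}\Big).
\end{equation}

Suppose that $p<2$. The integrals $\int k_s(u)\,du$ are bounded for $s$ near $p$. By Lemma \ref{lem:moments}(b), the last factor in \eqref{eq:tilt} is then at most $C(1+\tau)^{-1/2}$. Integration in $\tau$ gives the bound $C\eps^py^{-p/2}\sqrt y$, which is (a). For (b), consider the integers $n\in[\tau_*,\tau_*+\sqrt y]$. Under $\Q_p$, the variable $\ln\eps U_n$ has mean $O(\sqrt y)$ and variance of order $y$. It lies in $[0,1]$ with probability at least $c/\sqrt y$, by Lemma \ref{lem:moments}(b). So each of these terms is at least $c\,\eps^py^{-p/2}$.

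Suppose that $p=2$. On $\tau\le\tau_*$ we use \eqref{eq:tilt} with $s=2$, which contributes at most $C\eps^2\sqrt y$. On $\tau>\tau_*$ we use \eqref{eq:chernoff}, which contributes at most $C\eps^2$. This is (a). For $\tau_*/4\le n\le\tau_*/2$, the event $\{y^2\le U_n\le1/\eps\}$ has $\Q_2$-probability tending to one, and $k_2(\ln\eps U_n)\ge1/2$ on it. Each of these terms is at least $c\,\eps^2y^{-1/2}$, which gives (b).
\end{proof}

\subsection{Analysis of the Filter}\label{sec:filter}

The filter averages over all past episodes and levels of all the stocks. The next two propositions show that its size is nevertheless controlled, from both sides, by the likelihood ratio of a single episode.

\begin{proposition}\label{prop:upper}
Fix $K>0$ and $0<\nu<\delta$. For $1\le\ell\le Ky$,
\begin{align}
\E\big[(\hat b^i_0)^2\big]&\le C\Big(\eps e^{-\eta\ell}+\int_0^\ell J^\nu(\tau)\,d\tau\Big),\label{eq:upfull}\\
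\E\big[(\hat b^{(\ell),i}_0)^2\big]&\le C\Big(\eps^2+J^\nu(\ell)+\int_0^\ell J^\nu(\tau)\,d\tau\Big).\label{eq:upwin}
\end{align}
In particular, $\E[(\hat b^i_0)^2]\le C\psi_{p_i}(\eps)$.
\end{proposition}

\begin{proof}
Write $b_0^i=b'+b''$, where $b'$ is $b^i_0$ restricted to the event that the current episode has age at most $\ell$. We treat $b'$ by revealing every episode of stock $i$ that has already ended.

Let $-T_0$ be the last time before $0$ at which an episode of stock $i$ ended. Let $\tilde X$ be the process with coordinates $X^i$ and $\xi^j$, $j\ne i$. Let $\mathcal G$ be generated by
\begin{itemize}
\item $T_0$ and the increments of $\tilde X$ on $[-T_0,0]$;
\item the increments of $\xi$, and the regimes and spreads of stock $i$, before time $-T_0$;
\item the factors, and the regimes and initial draws of the other stocks.
\end{itemize}
Then $\mathcal F_0\subset\mathcal G$. Given $T_0$, the last two items are independent of $b'$ and of the increments in the first item.

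Episodes end at rate $\eps\eta$. So the event $\{T_0\in du,\ \chi^i_0=0\}$ has probability $\eps\eta e^{-au}du$. For $\tau<u$, the event that $T_0\in du$ and the current episode has age in $d\tau$ has probability $\eps\eta e^{-a(u-\tau)}ae^{-\eta\tau}d\tau\,du$. Evaluate $U^\nu_\tau$ on the path $\tilde X$, and put $M_\tau=-\delta e^{-\eta\tau}\int\varphi(z)L(z)Z_0\,dz$ for the interval $[-\tau,0]$. Bayes' formula gives
\begin{equation}\label{eq:bayes}
\E\big[\E[b'\mid\mathcal G]^2\big]=\int_0^\infty\eps\eta e^{-au}\;
\EQ\left[\frac{\big(a\int_0^{u\wedge\ell}e^{a\tau}M_\tau\,d\tau\big)^2}{1+a\int_0^ue^{a\tau}U_\tau\,d\tau}\right]du .
\end{equation}
By the Cauchy-Schwarz inequality, $M_\tau^2\le(\delta^2/\nu)\,U_\tau U^\nu_\tau$. Put $I=\int_0^{u\wedge\ell}U_\tau d\tau$ and $I^\nu=\int_0^\ell U^\nu_\tau d\tau\ge I$. Since $a\asymp\eps$ and $a\ell\le1$, the fraction in \eqref{eq:bayes} is at most
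\[
C\,\eps I^\nu\,\frac{\eps I}{1+\eps I}\le Cf(\eps I^\nu).
\]
Also $\int_0^\infty\eps\eta e^{-au}du\le1$. By \eqref{eq:consistent}, the $\Q$-expectation of $\int_\tau^\ell U^\nu_tdt$ given the increments on $[-\tau,0]$ is at most $U_\tau^\nu/\eta$. Since $f'$ is increasing and concave,
\[
\EQ f(\eps I^\nu)=\int_0^\ell\EQ\Big[\eps U^\nu_\tau\,f'\Big(\eps\int_\tau^\ell U^\nu_t\,dt\Big)\Big]d\tau
\le\int_0^\ell\EQ\big[\eps U^\nu_\tau\,f'(\eps U^\nu_\tau/\eta)\big]d\tau
\le C\int_0^\ell J^\nu(\tau)\,d\tau .
\]
By Jensen's inequality, this bounds the contribution of $b'$ to both filters. Since $\E[(b'')^2]=\eps e^{-\eta\ell}\delta/2$, inequality \eqref{eq:upfull} follows.

For \eqref{eq:upwin}, let $A$ be the event that no other stock has an episode meeting $[-\ell,0]$. It is independent of $b''$, so $\E[(b'')^2;A^c]\le C\eps^2\ell e^{-\eta\ell}\le C\eps^2$. Now evaluate $U_\ell$ and $M_\ell$ on the path $X$. The increments of $X$ on $[-\ell,0]$ have a $\Q$-density $D$. Keeping only the cases in which $A$ occurs and $\chi^i$ is constant on $[-\ell,0]$, we see that $D\ge(1+\eps U_\ell)/2$. The conditional expectation of $b''\mathbf 1_A$ given these increments is $\PP(A)\,\eps M_\ell/D$. Its second moment is at most $\EQ[\eps^2M_\ell^2/D]\le CJ^\nu(\ell)$, which proves \eqref{eq:upwin}.

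The last claim follows from \eqref{eq:upfull} with $\ell=y/\eta$, together with Lemma \ref{lem:J}(a).
\end{proof}

The lower bound is stated for a truncated quantity, because this is what risk-averse utilities require.

\begin{proposition}\label{prop:lower}
Fix $K>0$. For integers $3\le\ell\le Ky$,
\[
\E\min\Big(1,\int_0^\ell|\hat b_t|^2dt\Big)\ge c\sum_{n=1}^{\ell-2}(\ell-1-n)\,\EQ\big[f(\eps U_n);\,U_n\ge y^2\big].
\]
The same holds with $\hat b^\circ$ in place of $\hat b$.
\end{proposition}

\begin{proof}
Let $\PP_\ell$ be the law of the increments of $X$ on $[0,\ell]$, let $D=d\PP_\ell/d\Q$, and let $\mathsf H^2=\EQ[(\sqrt D-1)^2]$ be the squared Hellinger distance. We compare both sides with $\mathsf H^2$.

Put $A_t=\int_0^t|\Sigma^{-1/2}\hat b|^2du$, and define $X'$ by $dX'=\hat b\,\mathbf 1_{\{A_t\le1\}}dt+\Sigma^{1/2}d\hat B$. The increments of $X'$ and $X$ on $[0,\ell]$ agree unless $A_\ell>1$. By Girsanov's theorem, the relative entropy of the law of $X'$ with respect to $\Q$ is at most $\frac12\E\min(1,A_\ell)$. A squared Hellinger distance is at most the relative entropy, and it is at most twice the total variation distance. The triangle inequality gives
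\[
\mathsf H^2\le4\,\PP(A_\ell>1)+\E\min(1,A_\ell)\le C\,\E\min\Big(1,\int_0^\ell|\hat b_t|^2dt\Big).
\]
The argument applies equally to $\hat b^\circ$ and its own innovation process.

Let $\pi_0=1-O(\eps y)$ be the probability that no episode of any stock meets $[0,\ell]$. Keep in $D$ only this case and the case of exactly one episode, which belongs to stock $i$ and lies inside $(0,\ell)$. This gives
\[
D\ge\pi_0\Big(1+\sum_{1\le j<k\le\ell-1}\Gamma_{jk}\Big),\qquad
\Gamma_{jk}=a\eta\int_{j-1}^j\!\int_k^{k+1}U_{t_0,t_1}\,dt_1\,dt_0 .
\]
Let $\tilde f(u)=f\big((\pi_0u-(1-\pi_0))_+\big)$. This function is convex and vanishes at zero, so it is superadditive. Since $(\sqrt{1+u}-1)^2\ge f(u)/4$ for $u\ge0$, we obtain
\[
4\mathsf H^2\ge\EQ\,\tilde f\Big(\sum_{j<k}\Gamma_{jk}\Big)\ge\sum_{j<k}\EQ\,\tilde f(\Gamma_{jk}).
\]
By \eqref{eq:consistent}, the $\Q$-expectation of $\Gamma_{jk}$ given the increments on $[j,k]$ is at least $c\,\eps U_{j,k}$. Jensen's inequality gives $\EQ\tilde f(\Gamma_{jk})\ge\EQ\tilde f(c\,\eps U_{k-j})$. On $\{U_n\ge y^2\}$ the term $1-\pi_0$ is negligible compared with $\eps U_n$, so $\tilde f(c\,\eps U_n)\ge c'f(\eps U_n)$ there. Finally, $\ell-1-n$ of the pairs have $k-j=n$.
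\end{proof}

\subsection{Market-Neutral Growth Rate}\label{sec:growth}

From now on $p=\min_ip_i$, as in \eqref{eq:introp}, and $\mathcal I=\{i:p_i=p\}$. We first show that the lower bound survives the neutrality constraint.

\begin{proposition}\label{prop:neutral}
Suppose that $p>2$ or that $\mathcal I$ is separated. Fix $K>4\max_iw_i$ and let $\ell=\lceil Ky\rceil$. Then
\[
\E\min\Big(1,\int_0^\ell|\theta_t|^2dt\Big)\ge c\,\ell\,\psi_p(\eps).
\]
The same holds with $\theta^\circ$ in place of $\theta$.
\end{proposition}

\begin{proof}
By Jensen's inequality, the last bound of Proposition \ref{prop:upper} also holds for $\hat b^\circ_t$. The proof is then the same for the two filters. Let $\|\cdot\|$ be the norm of $L^2[0,\ell]$.

\emph{The case $p\le2$.} Proposition \ref{prop:lower} and Lemma \ref{lem:J}(b), applied to a stock in $\mathcal I$, give
\[
\E\min(1,\|\hat b\|^2)\ge c\,\ell\,\psi_p(\eps).
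\]
If the vectors $v_i$, $i\in\mathcal I$, are linearly independent, then $|\hat b|^2\le C|\theta|^2+C\sum_{j\notin\mathcal I}(\hat b^j)^2$. For $j\notin\mathcal I$, Proposition \ref{prop:upper} gives $\E\|\hat b^j\|^2\le C\ell\psi_{p_j}(\eps)=o(\ell\psi_p(\eps))$, and the claim follows.

If $\Sigma$ is the identity, then the processes $\hat b^i$ are independent, and each has a symmetric law. So $\theta'=\theta-2\hat b^iv_i$ has the same law as $\theta$. Since $\max(\|\theta\|,\|\theta'\|)\ge|v_i|\,\|\hat b^i\|$, we get
\[
2\,\E\min(1,\|\theta\|^2)\ge\E\min(1,|v_i|^2\|\hat b^i\|^2).
\]
Summing over $i$ gives the claim.

\emph{The case $p>2$.} For $t\ge1$ let $\zeta=X^1_t-X^1_{t-1}$ and $g=\zeta^3-3\zeta$. Given the paths $\chi$ of all the regimes, $(b_t,\zeta)$ is centred Gaussian. Gaussian integration by parts gives
\[
\E[b^j_tg\mid\chi]=3\,\mathrm{Cov}(b^j_t,\zeta\mid\chi)\,\big(\mathrm{Var}(\zeta\mid\chi)-1\big).
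\]
A stretch of length $u$ inside an episode contributes $(1-e^{-\delta_1u})/\delta_1<u$ to the variance of $\zeta$, and the contributions of different regimes are independent. So the variance is at most one.

For $j\ne1$ the displayed expression is bounded. It vanishes unless stocks $1$ and $j$ both have episodes meeting $[t-1,t]$, and so $\E[b^j_tg]=O(\eps^2)$. For $j=1$ and a current episode of age $\tau$, the covariance is $-(1-e^{-\delta_1(\tau\wedge1)})/2$. The expression is therefore non-negative, and it is a positive constant when $\tau\ge1$. Hence $\E[b^1_tg]\ge c\,\eps$. As $v_1\ne0$ and $g$ is observed, we obtain $|\E[\theta_tg]|\ge c\,\eps$.

Split this expectation according to whether $|\theta_t|^2\le1/\ell$. The moments of $g$ are bounded, so H\"older's inequality gives
\[
c\,\eps\le C\Big(\E\min\big(\ell^{-1},|\theta_t|^2\big)\Big)^{1/2}+C\big(\E|\theta_t|^2\big)^{1/2}\,\PP\big(|\theta_t|^2>\ell^{-1}\big)^{1/4}.
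\]
By Proposition \ref{prop:upper}, the last term is at most $C\eps(\ell\eps^2)^{1/4}=o(\eps)$. Thus $\E\min(\ell^{-1},|\theta_t|^2)\ge c\,\eps^2$. The claim follows because $\min(1,\|\theta\|^2)\ge\int_1^\ell\min(\ell^{-1},|\theta_t|^2)\,dt$.
\end{proof}

\begin{theorem}[Growth rate]\label{thm:main}
Assume (A1)--(A3) and let $\gamma\le0$. For sufficiently small $\eps$ we have $\Lambda_\gamma\le C\psi_p(\eps)$. If $p>2$ or $\mathcal I$ is separated, then
\[
\Lambda_\gamma\asymp\psi_p(\eps),
\]
and the lower bound is attained by one strategy that depends only on $\beta$, $\sigma$ and $\Sigma$.
\end{theorem}

\begin{proof}
The upper bound follows from Propositions \ref{prop:kelly} and \ref{prop:upper}. By Jensen's inequality, it is enough to prove the lower bound for $\gamma<0$.

\emph{One block.} A \emph{block rule} is a market-neutral strategy on an interval $[0,\ell]$, with $\ell$ an integer, that uses only the increments of $X$ since time $0$ and whose wealth stays in $[1/2,2]$. Take $\ell=\lceil Ky\rceil$ with $K$ large. Use $h=\theta^\circ/(1-\gamma)$ until the time $T_1$ at which the wealth leaves $(1/2,2)$ or the block ends, and hold cash afterwards. Let $V$ be the terminal wealth and let $A=\int_0^{T_1}|\theta^\circ|^2dt$.

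Before $T_1$, the bounded process $W^\gamma$ has drift $\frac{\gamma}{2(1-\gamma)}W^\gamma|\theta^\circ|^2$. Hence $\E[V^\gamma]\le1-c\,\E[A]$. The drift part of $\ln V$ and the quadratic variation of its martingale part are both at most $CA$ in absolute value. Since $|\ln V|=\ln2$ on $\{T_1<\ell\}$, the inequalities of Markov and Chebyshev give $\PP(T_1<\ell)\le C\,\E[A]$. Therefore
\[
\E\min\Big(1,\int_0^\ell|\theta^\circ_t|^2dt\Big)\le\E[A]+\PP(T_1<\ell)\le C\,\E[A].
\]
Proposition \ref{prop:neutral} now gives
\begin{equation}\label{eq:block}
\E[V^\gamma]\le1-c\,\ell\,\psi_p(\eps).
\end{equation}

\emph{Repetition.} Take any block rule of this length that satisfies \eqref{eq:block}. Apply it on $[\ell,2\ell]$, $[3\ell,4\ell]$, and so on, and hold cash in the gaps. The hidden state $(\chi^i_t,\chi^i_tZ^i_t)_{i\le d}$ is a Markov process, and the future increments of $X$ depend on the past only through it. From any initial value, the state is zero one time unit later with probability at least some $c_0>0$, uniformly in $\eps\le1/2$.

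By Doeblin's coupling, the law of a block given the history before the preceding gap is within total variation distance $(1-c_0)^\ell$ of $\PP_\ell$. This distance is at most $\eps^3$ if $K$ is large. Since $V^\gamma\le2^{|\gamma|}$ and $\psi_p(\eps)\ge\eps^2$, inequality \eqref{eq:block} also holds conditionally on that history, with a smaller $c$. Thus
\[
\E[W_T^\gamma]\le2^{|\gamma|}\big(1-c\,\ell\,\psi_p(\eps)\big)^{\lfloor T/(2\ell)\rfloor},
\]
and the growth rate is at least $c\,\psi_p(\eps)$.

\emph{Removal of the parameters.} The measures $\PP_\ell$ and $\Q$ are equivalent, so the set of block rules depends only on $\beta$, $\sigma$ and $\Sigma$. For each integer $\ell\ge1$, choose countably many block rules whose terminal wealths are dense in $L^2(\Q)$ among those of all block rules. By bounded convergence, for each of the parameter values above one of these rules satisfies \eqref{eq:block} with $c$ halved.

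Enumerate the repeated versions of all the chosen rules, with wealths $W^{(n)}$, and put $W=\sum_{n\ge1}2^{-n}W^{(n)}$. On $[0,T]$ the $W^{(n)}$ are $\Q$-martingales bounded by $2^{T+1}$. The weighted sum of their integrands therefore converges in $L^2(dt\otimes\Q)$, and $W$ is the wealth of an admissible strategy. Since $W\ge2^{-n}W^{(n)}$, its growth rate is at least that of every $W^{(n)}$.
\end{proof}

The quantities $\beta$, $\sigma$ and $\Sigma$ can be read from quadratic covariations when the factors are non-degenerate. The last step of the proof is an existence statement, and it gives no bound on the time needed to approach the long-term rate.

\begin{remark}[Phase transition]
Let $\Sigma$ be the identity, and let all stocks have the same $\delta$ and $\eta$. Then $p=(1-2\eta/\delta)^{-2}$, and $p<2$ if and only if $\delta/\eta>4+2\sqrt2$. Consider the reversal rule $h_t=-c_1\eps\sum_i(X^i_t-X^i_{t-1})\,v_i$. By independence and the covariance computed in Proposition \ref{prop:neutral}, its logarithmic growth rate is at least $(c\,c_1-Cc_1^2)\,\eps^2$. For $\delta/\eta<4+2\sqrt2$ and small $c_1$, this rule is therefore optimal up to a constant factor, although it performs no test.
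\end{remark}

\begin{remark}[Testing one stock at a time]
The law of $(X^i,b^i)$ does not depend on $\Sigma$. By Theorem \ref{thm:main} for one stock and no factors, the best forecast of $b^i$ from the history of $X^i$ alone has second moment of order $\psi_{p'}(\eps)$, where $p'=(1-2\eta_i/\delta_i)^{-2}$. Suppose that $\mathcal I=\{i\}$, $p<2$ and $R_i^2>0$. Then Propositions \ref{prop:upper} and \ref{prop:neutral} give $\E[(\hat b_0^i)^2]\asymp\psi_p(\eps)$, and $p<p'$. So examining the residual of this stock in isolation loses a power of $\eps$ in its predictable variance.
\end{remark}

\section{Sliding Windows and Large Markets}\label{sec:apps}

\subsection{Length of the Sliding Window}

Let $\Lambda^{(\ell)}$ be the optimal logarithmic growth rate among market-neutral strategies for which $\pi_t$ is a function of the returns over $[t-\ell,t]$, with $\E\int_0^T|\pi_t|^2dt<\infty$ for all $T$. Any method of testing, estimation and position sizing within the window is allowed. For these strategies $\E[\ln W_T]=\int_0^T\E[h_t^\top\theta^{(\ell)}_t-\frac12|h_t|^2]\,dt$, and so
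\[
\Lambda^{(\ell)}=\tfrac12\,\E\big|\theta^{(\ell)}_0\big|^2 .
\]
Let $\lambda_i$ be the function \eqref{eq:lambda} for stock $i$. For $x>0$ define
\[
q_i(x)=\sup\big\{s-x\,\lambda_i(s)_+\ :\ 1<s\le2,\ sR_i^2<1\big\},\qquad q(x)=\min_iq_i(x),
\]
and let $w_*=\min_{i\in\mathcal I}w_i$.

\begin{theorem}[Window length]\label{thm:window}
Assume (A1)--(A3) and $p<2$. Fix $x>0$ and let $\ell=x\ln(1/\eps)$. Then
\[
\Lambda^{(\ell)}\le\eps^{q(x)+o(1)},
\]
with equality if the set $\{i:q_i(x)=q(x)\}$ is separated. Moreover, $q(x)=p$ for $x\ge w_*$, and $p<q(x)<2$ for $x<w_*$. In particular, if $\mathcal I$ is separated, then $\Lambda^{(\ell)}=\eps^{p+o(1)}$ if and only if $x\ge w_*$.
\end{theorem}

\begin{proof}
We first locate a maximiser $s$ in the definition of $q_i(x)$. There are three cases.
\begin{itemize}
\item If $p_i\ge2$, then $s=2$ and $q_i(x)=2$.
\item If $p_i<2$ and $x\ge w_i$, then convexity and $\lambda_i'(p_i)=1/w_i$ give $s=p_i$ and $q_i(x)=p_i$.
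\item If $p_i<2$ and $x<w_i$, then $s>p_i$ and $p_i<q_i(x)<2$. Either $x\lambda_i'(s)=1$, or $s=2$ and $x\lambda_i'(2)<1$. The supremum is attained because $\lambda_i'(s)\to\infty$ as $sR_i^2\to1$.
\end{itemize}
The statements about $q(x)$ follow.

We use $f(u)\le u^s$ and Lemma \ref{lem:moments}(a) in \eqref{eq:upwin}. This gives
\begin{equation}\label{eq:wini}
\E\big[(\hat b^{(\ell),i}_0)^2\big]\le C(1+\ell)\,\eps^{q_i(x)},
\end{equation}
which proves the upper bound.

For the lower bound take $i$ with $q_i(x)=q(x)$, so that $p_i<2$. Put $x'=\min(x,w_i)$ and $n=\lfloor x'y\rfloor-2$. By Lemma \ref{lem:moments}(b), with $\Q_s$-probability at least $1/2$,
\[
\ln U_n=x'\lambda_i'(s)\,y+O(\sqrt y).
\]
Here either $x'\lambda_i'(s)=1$, or $s=2$ and $0<x'\lambda_i'(2)<1$. In both cases $U_n\ge y^2$ and $k_s(\ln\eps U_n)\ge e^{-C\sqrt y}$ on this event. As in \eqref{eq:tilt},
\[
\EQ\big[f(\eps U_n);\,U_n\ge y^2\big]\ge\eps^{s-x'\lambda_i(s)+o(1)}=\eps^{q(x)+o(1)}.
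\]
For $t\le\ell$, stationarity and Jensen's inequality give $\E|\hat b^\circ_t|^2\le\E|\hat b_0^{(\ell)}|^2$. Proposition \ref{prop:lower}, on an interval of length $\lfloor\ell\rfloor$, therefore gives $\E|\hat b_0^{(\ell)}|^2\ge\eps^{q(x)+o(1)}$.

If $\Sigma$ is the identity, then the coordinates of $\hat b_0^{(\ell)}$ are independent and centred, so $\E|\theta_0^{(\ell)}|^2\ge c\,\E|\hat b_0^{(\ell)}|^2$. If the vectors $v_i$ of the minimising stocks are linearly independent, then
\[
|\hat b_0^{(\ell)}|^2\le C|\theta_0^{(\ell)}|^2+C\sum_{j:\,q_j(x)>q(x)}(\hat b_0^{(\ell),j})^2,
\]
and the expectation of the sum is negligible by \eqref{eq:wini}. This proves the equality. For $x\ge w_*$ the minimising stocks form a subset of $\mathcal I$, which gives the last statement.
\end{proof}

The theorem concerns the best use of a window. A longer window can always be cut down, so the theorem does not say that a fixed test performs well on every window longer than $w_*\ln(1/\eps)$.

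\subsection{Large Markets}\label{sec:large}

Now let $d\to\infty$ with $m$ fixed. Suppose that $\Sigma$ is the identity, that all stocks have the same $\delta>2\eta$, and that $\eps=\eps_d\to0$. The loadings and volatilities are arbitrary. We keep (A2), but (A3) is not needed. The trader observes the entire past and trades during $[0,1]$. An \emph{asymptotic arbitrage} is a sequence of admissible strategies for which $W_1\to\infty$ in probability.

\begin{theorem}[Threshold for arbitrage]\label{thm:large}
In this market let $p=(1-2\eta/\delta)^{-2}$. A market-neutral asymptotic arbitrage exists if and only if $d\,\psi_p(\eps_d)\to\infty$. If $d\,\psi_p(\eps_d)\to0$, then $\sup_\pi\E[\ln W_1]\to0$.
\end{theorem}

\begin{proof}
The processes $\hat b^i$ are independent, centred and identically distributed. Each is the filter of a market with one stock and no factors, so the constants below do not depend on $d$. Also $\theta=\Pi\hat b$.

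Let $A=\int_0^1|\theta_t|^2dt$. Proposition \ref{prop:upper} gives $\E[A]\le Cd\,\psi_p(\eps_d)$. By Proposition \ref{prop:kelly}, $\sup_\pi\E[\ln W_1]=\E[A]/2$, which proves the last claim. If $d\,\psi_p(\eps_d)$ is bounded along a subsequence, then $W_1^*$ is bounded in probability along it. Since $\E[W_1/W_1^*]\le1$, the same is true of $W_1$ for any choice of strategies.

Suppose that $d\,\psi_p(\eps_d)\to\infty$, and put $A_i=\min(1,\int_0^1(\hat b^i_t)^2dt)$. The function $\min(1,\cdot)$ is subadditive. So Proposition \ref{prop:neutral} for one stock, together with stationarity, gives $\E[A_i]\ge c\,\psi_p(\eps_d)$. The $A_i$ are independent and $\mathrm{Var}(A_i)\le\E[A_i]$, so $\sum_iA_i\to\infty$ in probability. The projection complementary to $\Pi$ has rank at most $m$, and hence
\[
\E\int_0^1|\hat b_t-\theta_t|^2dt\le Cm\,\psi_p(\eps_d)\to0 .
\]
Therefore $A\to\infty$ in probability. Finally, $\ln W_1^*-A/2$ is a Brownian motion evaluated at time $A$, by the time-change theorem for continuous martingales. The law of large numbers for Brownian motion gives $W_1^*\to\infty$ in probability.
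\end{proof}

For $\eps_d=d^{-\varrho}$ with $0<\varrho<1$, the threshold is
\[
\varrho_*=\max\Big\{\frac12,\ \Big(1-\frac{2\eta}{\delta}\Big)^2\Big\}.
\]
If $\varrho_*<\varrho<1$, then about $d^{1-\varrho}$ stocks are co-integrated at a given time. The optimal growth rate with observed spreads tends to infinity, and the optimal growth rate with observed returns tends to zero.

\subsection{Numerical Values}

Table \ref{tab:values} evaluates Definition \ref{def:p}. The ratio $\delta/\eta$ is the mean lifetime of an episode in units of the mean-reversion time $1/\delta$. In the same units, the critical window is $\delta w\ln(1/\eps)$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc|cc}
\hline
&\multicolumn{2}{c|}{$R^2=0$}&\multicolumn{2}{c|}{$R^2=0.2$}&\multicolumn{2}{c}{$R^2=0.5$}\\
$\delta/\eta$&$p$&$\delta w$&$p$&$\delta w$&$p$&$\delta w$\\
\hline
4&4.00&--&2.50&--&1.60&1.60\\
7&1.96&5.60&1.64&3.76&1.32&1.89\\
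10&1.56&5.00&1.40&3.60&1.22&1.95\\
20&1.23&4.44&1.18&3.40&1.10&1.99\\
\hline
\end{tabular}
\caption{Growth exponents and window coefficients. The coefficient is omitted when $p>2$.}\label{tab:values}
\end{table}

\citet{LP} report mean-reversion times of about three to twelve trading days, and they trade up to 15 of 375 stocks. For $1/\delta=7$ days and uncorrelated residuals, the phase transition occurs at a mean lifetime of about 48 days. With a mean lifetime of 70 days and $\eps=15/375$, the formula for the critical window gives about 113 days. These figures only indicate the scale of the asymptotic formulae. They are not estimates from data.

\section{Conclusion}\label{sec:concl}

When co-integration is rare and transient, the growth rate with observed spreads overstates the attainable growth rate by a power of $1/\eps$. Under the stated assumptions we have found the attainable rate up to constant factors, the shortest window that achieves its exponent when $p<2$, and the threshold for arbitrage in a large market with identical uncorrelated residuals. The exponent depends on two features of a stock: the lifetime of its episodes in units of its mean-reversion time, and the extent to which its residual noise is explained by the other residuals.

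The leading constants have not been identified. The lower bound is not proved when $p\le2$ and the stocks with the smallest exponent do not form a separated set. Episodes with $\delta_i\le2\eta_i$, powers $0<\gamma<1$ and transaction costs are also outside the results of this article.

\end{document}
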